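# One Adversarially Robust Regressor for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression under test-time attacks with arbitrary perturbation sets, when the loss is chosen after the predictor has been trained. For every class of finite fat-shattering dimension, we learn a single predictor whose robust residual is approximately dominated, in distribution, by a sum of two copies of the residual of each function in the class. This predictor is within a factor 2 of the optimum in all $\ell_p$ norms simultaneously. At twice the cutoff, it also has at most twice the optimal error, for all cutoffs simultaneously. All three factors are optimal, and factors arbitrarily close to 2 are obtained at the realizable sample complexity, up to logarithms. Without an adversary, the optimal factor on the cutoff error drops from 2 to the golden ratio.

## 1 Introduction

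A robust regressor must predict a label $y$ after an adversary has moved the input $x$ to any point of a perturbation set $\mathcal U(x)$. Its performance is described by the distribution of the *robust residual*
$$\rho_f(x,y)=\sup_{z\in\mathcal U(x)}|f(z)-y|.$$
Attias and Hanneke [3], extending the classification theory of Montasser, Hanneke and Srebro [17], studied two summaries of this distribution. One is the $\ell_p$ error $\mathbb E\rho_f^p$. The other is the cutoff error $\mathrm{Err}_\eta(f)=\mathbb P(\rho_f>\eta)$. They proved that finite fat-shattering dimension suffices for learning with either one.

Their learners must be told $p$ or $\eta$, and a predictor that is optimal for one choice can be very poor for another. They also examine transferring a guarantee from a fixed cutoff to the $\ell_1$ loss, and obtain only the square root of the optimal error. This suggests the question: *can one robust regressor compete with the best function in the class for every loss at once?*

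The comparator may change with the loss, but the predictor may not, so some approximation is unavoidable. For a class $\mathcal H$, write $\mathrm{OPT}_\eta=\inf_{h\in\mathcal H}\mathrm{Err}_\eta(h)$. We call a pair $(a,b)$ *attainable* if, for arbitrarily small $\beta,\epsilon>0$, one can learn a function $f$ with
$$\mathrm{Err}_{a\eta+\beta}(f)\le b\cdot\mathrm{OPT}_\eta+\epsilon\qquad\text{for all }\eta\ge0.\tag{1}$$
For a single known cutoff, $a=b=1$ is the robust $(\eta,\beta)$-regression of [3].

**Main results.**

- In Section 3 we learn a function $f$ such that, for every $h\in\mathcal H$, the residual $\rho_f$ is approximately dominated by the sum of two dependent copies of $\rho_h$. This gives (1) with $(a,b)=(2,2)$, and a factor 2 for every $\ell_p$ norm. For any fixed factors above 2, the sample complexity is
$$\tilde O\big(\mathrm{fat}(\mathcal H,c\beta)/\epsilon\big).$$
- In Section 4 we give a simpler learner for all convex losses. It achieves the factor 2 exactly with $\tilde O(\mathrm{fat}(\mathcal H,c\epsilon)/\epsilon^2)$ examples.
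- In Section 5 we determine the attainable pairs, with and without an adversary:

| Setting | $(a,b)$ is attainable if and only if |
|---|---|
| Arbitrary perturbation sets | $a\ge2$ and $b\ge2$ |
| No adversary | $a\ge2$ and $b\ge(1+\sqrt5)/2$ |

The gap appears for standard attacks. Intervals on the line force $b\ge1.839$, and $\ell_\infty$ balls in $\mathbb R^d$ force $b\ge2-2^{-2^d}$. In contrast, robustness has no worst-case cost in the sample complexity of binary classification [12, 16].

**Technical contributions and related work.** Two examples *conflict at scale $t$* if their perturbation sets meet and their labels differ by at least $t$. The residuals of any predictor on such a pair sum to at least $t$. If the distribution were known, we could remove conflicting pairs greedily, from large scales to small ones, and charge each pair to all comparators at once. This is the local-ratio method of Bar-Yehuda and Even [5]. Conflict graphs have been used to describe optimal robust classification by Bhagoji, Cullina and Mittal [6], among others.

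This procedure does not generalize from a sample, which may contain no overlapping perturbation sets at all. Our main idea is to replace a conflicting pair by a weighted set of examples on which every candidate's residuals are *distributed as if* they came from conflicting pairs. This is a linear condition. When no such set remains, duality gives a short vote that accepts all remaining examples and cannot accept both members of any conflicting pair. These votes generalize, and they define the predictor.

We obtain the candidates by existing techniques. We combine the changing cutoffs of [3], the conversion of learners into compression schemes [8, 18], and the leave-one-out analysis of bagging due to Montasser [16] and Hanneke and Shaeiri [12]. The last ingredient is the reason our bounds avoid the dual fat-shattering dimension that appears in [3].

Simultaneous approximation of all norms has been studied in combinatorial optimization [4, 9]. Omnipredictors [10, 11] also serve many losses, but their output is post-processed differently for each loss. Our prediction rule intersects nested sets of labels, in the spirit of Lepski's method [15]. Our lower bound embeds the ski-rental problem [14]. We know of no earlier determination of the factors in (1), with or without an adversary.

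## 2 Problem Setup and Preliminaries

Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be nonempty, and let $\mathcal U:\mathcal X\to2^{\mathcal X}$ satisfy $x\in\mathcal U(x)$. Examples $e=(x,y)$ are drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times[0,1]$. We regard $\rho_f$ as a random variable under $\mathcal D$, and write $\mathbb P_S$ for empirical frequency on a sample $S$. As in [3], we assume that the functions and events considered are measurable. Our cutoff error uses a strict inequality, and the difference from [3] is absorbed by $\beta$.

**Learning model.** The learner knows $\mathcal H$ and $\mathcal U$, and may output any function $f:\mathcal X\to[0,1]$.

**Definition 2.1 (Attainable factors).** A pair of positive numbers $(a,b)$ is *attainable for $\mathcal U$* if the following holds for every $\mathcal H$ of finite fat-shattering dimension at all scales and all $\beta,\epsilon,\delta\in(0,1)$. There is a learner with a finite sample size whose output satisfies (1) with probability at least $1-\delta$, for every $\mathcal D$.

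**Complexity measures.** The *fat-shattering dimension* $\mathrm{fat}(\mathcal H,\gamma)$ is the supremum of those $d$ for which there are points $x_1,\dots,x_d$ and numbers $r_1,\dots,r_d$ such that each $\sigma\in\{\pm1\}^d$ has an $h\in\mathcal H$ with $\sigma_i(h(x_i)-r_i)\ge\gamma$ for all $i$.

The *claw number* $s(\mathcal U)$ is the supremum of those $s$ for which some perturbation set meets $s$ pairwise disjoint perturbation sets. It is always at least 1. It equals 1 when $\mathcal U(x)=\{x\}$, and more generally when $\mathcal U(x)$ is the orbit of $x$ under a group. For $\ell_\infty$ balls of a fixed positive radius in $\mathbb R^d$, it is at least $2^d$.

**Notation.** For real random variables, $V\preceq_\epsilon W$ means that $\mathbb P(V>t)\le\mathbb P(W>t)+\epsilon$ for all $t$. Let $v_+=\max\{v,0\}$ and $\Gamma_\gamma=\{0,\gamma,\dots,\lceil1/\gamma\rceil\gamma\}$. The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides factors polylogarithmic in the dimension and in the inverse accuracy and confidence parameters.

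## 3 Robust Regression for All Losses

**Theorem 3.1 (Two copies).** *Let $\beta,\epsilon,\delta,\kappa\in(0,1)$. For every $\mathcal U$ and $\mathcal D$, Algorithm 1 with suitably rescaled parameters uses*
$$\tilde O\left(\frac{\mathrm{fat}(\mathcal H,c\beta)+\kappa^{-4}+\log(1/\delta)}{\kappa\epsilon}\right)$$
*examples, and with probability at least $1-\delta$ outputs a function $f$ with the following property. For every $h\in\mathcal H$ there are jointly distributed random variables $A,B$, each with the law of $\rho_h$, such that*
$$\mathbb P\big(\rho_f>(1+\kappa)t+\beta\big)\le(1+\kappa)\,\mathbb P(A+B>t)+\epsilon\qquad\text{for all }t\ge0.$$

Taking $\kappa$ small moves the multiplicative errors into the additive ones.

**Corollary 3.2.** *With $(1+\mathrm{fat}(\mathcal H,c\beta))\cdot\mathrm{poly}(1/\beta,1/\epsilon)$ examples, up to logarithmic factors, one can learn a function $f$ that, with probability at least $1-\delta$, satisfies all of the following for every $h\in\mathcal H$:*

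1. *$\mathrm{Err}_{\eta+\eta'+\beta}(f)\le\mathrm{Err}_\eta(h)+\mathrm{Err}_{\eta'}(h)+\epsilon$ for all $\eta,\eta'\ge0$. In particular, $(2,2)$ is attainable for every $\mathcal U$.*
2. *$\|\rho_f\|_p\le2\|\rho_h\|_p+\beta+\epsilon^{1/p}$ for all $p\in[1,\infty)$.*
3. *$\mathrm{CVaR}_\alpha(\rho_f)\le2\,\mathrm{CVaR}_\alpha(\rho_h)+\beta+\epsilon/\alpha$ for all $\alpha\in(0,1]$, where $\mathrm{CVaR}_\alpha$ is the mean over the worst $\alpha$-fraction of the distribution.*

**Remark 3.3.** For fixed $\kappa$, the sample size in Theorem 3.1 is optimal in the worst case, up to logarithms. For a binary class, a realizable distribution and $\beta<1/2$, rounding $f$ gives an ordinary PAC learner, which needs $\Omega(\mathrm{VC}(\mathcal H)/\epsilon)$ examples.

Uniform convergence can fail for robust losses [17], so the algorithm first replaces $\mathcal H$ by functions with short descriptions. A *tagged example* is an example together with a cutoff in $\Gamma_\gamma$.

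**Lemma 3.4 (Compression with changing cutoffs).** *For $\gamma\in(0,1)$ and $m\ge2$, there is a rule that decodes sequences of*
$$\ell=\tilde O\big((1+\mathrm{fat}(\mathcal H,\gamma/8))\log m\big)$$
*tagged examples into functions, with the following property. Let $\mathcal C(S)$ be the set of functions decoded from tagged examples of a sample $S$ of size $m$. For every $h\in\mathcal H$, some $g\in\mathcal C(S)$ satisfies $\rho_g\le\rho_h+2\gamma$ on $S$.*

We use the scales $t_k=(1+\kappa)^{-k}$ for $0\le k\le K$, where $K$ is the first index with $t_K\le\gamma$. For $v\in[0,1]$, let $\langle v\rangle$ be the smallest scale that is at least $v$, and put $r_g=\langle\rho_g\rangle$. Then
$$v\le\langle v\rangle\le(1+\kappa)v+\gamma.\tag{2}$$
Define the nondecreasing functions
$$\theta_{t,u}(v)=\mathbb I[v>u]+\mathbb I[v\ge t-u]-1.$$
Given a finite set of functions $\mathcal G$, a *level-$k$ test* is a pair $(g,\theta)$, where $g\in\mathcal G$ and $\theta$ is the restriction of some $\theta_{t_k,u}$, $u\in\mathbb R$, to the scales. There are at most $|\mathcal G|(2K+3)$ such tests.

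**Algorithm 1: Peeling and Voting**

**Input:** Independent samples $S$ and $S'=(e_1,\dots,e_m)$, each of size $m$.
**Parameters:** $\gamma,\kappa\in(0,1)$ and $N=\lceil2\kappa^{-2}\ln(2m)\rceil$.

1. Form $\mathcal G$ by keeping one $g\in\mathcal C(S)$ for each empirical distribution of $r_g$ on $S$ that occurs.
2. Set $w(i)=1/m$ for all $i$. For $k=1,\dots,K$:
   - (a) Choose weights $0\le q_k\le w$ of maximum total mass subject to
   $$\sum_iq_k(i)\big(\theta(r_g(e_i))+\kappa\big)\ge0\quad\text{for every level-}k\text{ test }(g,\theta).\tag{3}$$
   - (b) Replace $w$ by $w-q_k$.
   - (c) Choose a multiset $\Theta_k$ of $N$ level-$k$ tests such that $\sum_{(g,\theta)\in\Theta_k}\theta(r_g(e_i))<0$ whenever $w(i)>0$.
3. For $z\in\mathcal X$, set $Y_0(z)=[0,1]$ and
$$Y_k(z)=\Big\{y\in Y_{k-1}(z):\sum_{(g,\theta)\in\Theta_k}\theta\big(\langle|g(z)-y|\rangle\big)<0\Big\}.$$

**Output:** $f(z)$ is the infimum of the last nonempty set $Y_k(z)$.

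**Proof overview and algorithm outline.** Appendix B contains the full proof.

1. The list $\mathcal G$ has logarithmic size $\tilde O(1/\kappa)$. The residual distribution of each $h\in\mathcal H$ is approximately matched or improved by a member of $\mathcal G$.
2. Condition (3) implies that two copies of $r_g$ under $q_k$ can be coupled so that their sum is usually at least $t_k$. The removed mass is thus charged to every $g\in\mathcal G$ at once.
3. The set $Y_k(z)$ has diameter at most $t_k$. An example accepted by the first $k$ votes therefore has robust residual at most $t_k$.
4. A sample point is rejected only after all of its mass has been removed. The votes are short, so their rejection frequencies generalize.

## 4 Improved Sample Complexity for Convex Losses

To reach the exact factor 2, Theorem 3.1 needs a small $\kappa$, and the term $\kappa^{-4}$ becomes large. For convex losses we can average predictors, which removes this term.

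**Theorem 4.1.** *For every $\mathcal U$ and $\mathcal D$, Algorithm 2 with a rescaled parameter uses*
$$\tilde O\left(\frac{\mathrm{fat}(\mathcal H,c\epsilon)+\log(2/\delta)}{\epsilon^2}\right)$$
*examples. With probability at least $1-\delta$, its output satisfies*
$$\mathbb E\,\phi(\rho_f/2)\le\inf_{h\in\mathcal H}\mathbb E\,\phi(\rho_h)+\epsilon$$
*simultaneously for all nondecreasing, convex, 1-Lipschitz functions $\phi:[0,1]\to\mathbb R$.*

**Algorithm 2: Multiplicative Weights over Cutoffs**

**Input:** Independent samples $S$ and $S'=(e_1,\dots,e_m)$, each of size $m$.
**Parameter:** $\gamma\in(0,1)$.

1. For each $\eta\in\Gamma_\gamma$, let $g_\eta\in\mathcal C(S)$ minimize the average of $(\rho_g-\eta)_+$ on $S$.
2. Run exponential weights on $\Gamma_\gamma$ for $m$ rounds. In round $i$, given the weights $\pi_i$, let $f_i(z)$ be the smallest minimizer over $y\in[0,1]$ of
$$\sum_\eta\pi_i(\eta)\big(|g_\eta(z)-y|-\eta\big)_+.$$
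Give $\eta$ the gain $\Delta_i(\eta)=(\rho_{f_i}(e_i)/2-\eta)_+-(\rho_{g_\eta}(e_i)-\eta)_+$.

**Output:** $f=\frac1m\sum_if_i$.

**Proof overview and algorithm outline.** The choice of $f_i$ makes the weighted gain nonpositive on every possible example. As in Blackwell's approachability theorem [7], the average gain is then small for every cutoff. Mixtures of the functions $(v-\eta)_+$ give all the losses in the theorem. The details are in Appendix C.

## 5 Optimal Factors

Let $\varphi_j$ be the positive solution of $\sum_{i=1}^jb^{-i}=1$, and let $\varphi_\infty=2$. Thus $\varphi_2$ is the golden ratio, $\varphi_3=1.839\ldots$, and $\varphi_{s+1}\ge2-2^{-s}$. The results of this section are proved in Appendix D.

**Theorem 5.1.** *If $(a,b)$ is attainable for $\mathcal U$, then $a\ge2$ and $b\ge\varphi_{s(\mathcal U)+1}$. Moreover, for no $\mathcal U$ can the factor 2 in Corollary 3.2(2) be reduced. These bounds hold for classes of two functions, even when $\mathcal D$ is known.*

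**Theorem 5.2.** *If $s(\mathcal U)=1$, then $(2,\varphi_2)$ is attainable for $\mathcal U$.*

Together with Corollary 3.2, these theorems determine all attainable pairs when $s(\mathcal U)$ is 1 or infinite. They also show that the golden ratio is attainable exactly when overlap of perturbation sets is a transitive relation.

The lower bound uses one heavy input whose perturbation set meets those of several light inputs. As the cutoff decreases, the light inputs come into conflict with the heavy one in turn. The predictor can give up the light inputs one at a time, or give up the heavy input. An input given up at one cutoff stays lost at all smaller cutoffs, whereas the comparator can change its choice.

Convex classes are properly learnable for each fixed $\ell_p$ loss [3]. Convexity does not give proper learning in our model.

**Proposition 5.3.** *For all $a,b\ge1$ there are a convex class $\mathcal H$ on two points, a distribution, and $\beta,\epsilon>0$ such that no $f\in\mathcal H$ satisfies (1), even without an adversary.*

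## 6 Discussion

A robust regressor can be trained before the loss is known, and the optimal price is a factor of 2. Several questions remain.

1. For $2\le s(\mathcal U)<\infty$, we only place the best $b$ between $\varphi_{s(\mathcal U)+1}$ and 2. Is the lower bound exact?
2. Can the term $\kappa^{-4}$ be removed from Theorem 3.1? Can Theorem 5.2 be achieved with polynomially many examples? Our proof of the latter gives only a finite bound.
3. What are the optimal factors if (1) is required only in expectation over a randomly drawn predictor?
4. Our algorithms enumerate compression sets. Are there oracle-efficient versions?

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.

[2] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

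[3] I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. *ICML*, 2023. arXiv:2206.12977.

[4] Y. Azar, L. Epstein, Y. Richter, G. Woeginger. All-norm approximation algorithms. *Journal of Algorithms*, 2004.

[5] R. Bar-Yehuda, S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 1985.

[6] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[7] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[8] O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.

[9] A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

[10] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.

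[11] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. *COLT*, 2024.

[12] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[13] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[14] A. Karlin, M. Manasse, L. Rudolph, D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

[15] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

[16] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[17] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[18] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 2016.

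## A Auxiliary Results

The following three facts are standard.

**Lemma A.1 (Covering numbers; [1], [2, Theorem 12.8]).** *For $\gamma\in(0,1)$, the restriction of $\mathcal H$ to any $n$ points has a $\gamma$-cover in the supremum norm whose logarithmic size is at most $C(1+\mathrm{fat}(\mathcal H,\gamma/4))\log^2(2n/\gamma)$.*

**Lemma A.2 (Relative deviations).** *Consider $F$ events and a sample of size $m\ge C\log(2F/\delta)/(\kappa\epsilon)$. With probability at least $1-\delta$, the probability $p$ and empirical frequency $\hat p$ of each event satisfy*
$$p\le(1+\kappa)\hat p+\epsilon,\qquad\hat p\le(1+\kappa)p+\epsilon.$$
*Each event may depend on the sample points in a prescribed set of at most $\ell$ positions, provided that also $m\ge C\ell/\epsilon$.*

**Proof.** Bernstein's inequality and a union bound give $|p-\hat p|\le\kappa p/2+2\ln(2F/\delta)/(\kappa m)$ for all the events. This proves the first assertion. For the second, condition on the points defining an event and apply the same estimate to the other points. Omitting $\ell$ points changes a frequency by at most $\ell/m$. ∎

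**Lemma A.3 (Coupling).** *If $V\preceq_\epsilon W$, then the two laws have a coupling in which $\mathbb P(V>W)\le\epsilon$.*

**Proof.** Assume $\epsilon<1$. The quantile functions satisfy $F_V^{-1}(u)\le F_W^{-1}(u+\epsilon)$ for $0<u<1-\epsilon$. Draw $u$ uniformly from $(0,1)$, and evaluate them at $u$ and at $u+\epsilon$ modulo 1. ∎

## B Proofs for Section 3: Robust Regression for All Losses

### B.1 Proof of Lemma 3.4

Say that $h$ *fits* a tagged example $(e,\psi)$ if $\rho_h(e)\le\psi$, and *misses* it if $\rho_h(e)>\psi+\gamma$. Fix a map $R$ from finite multisets of tagged examples to $\mathcal H$ that fits its entire input whenever some member of $\mathcal H$ does. For a sequence $T$, let $M(T)$ be the pointwise lower median of the functions $R(T_I)$, over all index sets $I$. This rule is symmetric in $T$.

**Leave-one-out bound.** This step adapts the counting argument of [12]. Let $T=((x_i,y_i),\psi_i)_{i\le n+1}$ be fitted by a member of $\mathcal H$. Let $E$ be the set of indices $i$ such that $M(T_{-i})$ misses example $i$. For $i\in E$, fix $z_i\in\mathcal U(x_i)$ with $|M(T_{-i})(z_i)-y_i|>\psi_i+\gamma$.

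By the definition of a median, at least half of the sets $I\not\ni i$ satisfy
$$|R(T_I)(z_i)-y_i|>\psi_i+\gamma.\tag{4}$$
For a uniformly random $I\subseteq[n+1]$, the expected number of $i\in E$ satisfying (4) is therefore at least $|E|/4$.

Let $\mathcal V$ be a smallest $\gamma/2$-cover of $\mathcal H$ on $(z_i)_{i\in E}$. For $v\in\mathcal V$, put
$$E_v=\{i\in E:|v_i-y_i|>\psi_i+\gamma/2\}.$$
Choose $v(I)\in\mathcal V$ covering $R(T_I)$. The set $E_{v(I)}$ contains all indices satisfying (4). It is disjoint from $I$, since $R(T_I)$ fits $T_I$. By Jensen's inequality,
$$2^{|E|/4}\le\mathbb E\,2^{|E_{v(I)}|}\le\sum_{v\in\mathcal V}2^{|E_v|}\,\mathbb P(I\cap E_v=\emptyset)=|\mathcal V|.$$
By Lemma A.1, we can fix $n=\tilde O(1+\mathrm{fat}(\mathcal H,\gamma/8))$ such that always $|E|\le(n+1)/3$.

**Compression.** Given $S$ and $h$, tag each $e\in S$ with $\psi=\gamma\lceil\rho_h(e)/\gamma\rceil$. By exchangeability, for every distribution on the tagged sample there is a sequence $T$ of $n$ of its elements such that $M(T)$ misses at most $1/3$ of the mass. By the minimax theorem, there is a distribution over such sequences under which each example is missed with probability at most $1/3$.

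Draw $T_1,\dots,T_J$ independently from it, where $J$ is the first odd integer above $18\ln(2m)$. By Hoeffding's inequality and a union bound, with positive probability every example is missed by fewer than half of the functions $M(T_j)$. Their pointwise median $g$ then satisfies $\rho_g\le\psi+\gamma\le\rho_h+2\gamma$ on $S$. This defines the decoding rule, with $\ell=nJ$. ∎

### B.2 A short list of candidates

Write $\lambda=1+\kappa\le2$ and $L(v)=\lambda^2v+7\gamma$. Note that $K=O(\kappa^{-1}\log(2/\gamma))$ and $|\mathcal G|\le(m+1)^{K+1}$.

**Lemma B.1.** *A sample of size*
$$m=\tilde O\left(\frac{\mathrm{fat}(\mathcal H,\gamma/8)+\kappa^{-1}+\log(1/\delta)}{\kappa\epsilon}\right)$$
*or larger suffices for the following to hold with probability at least $1-\delta$. For every $h\in\mathcal H$ there is $g\in\mathcal G$ such that*
$$\mathbb P(r_g>t)\le\lambda^2\,\mathbb P(L(\rho_h)>t)+7\epsilon\qquad\text{for all }t.\tag{5}$$

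**Proof.** Before drawing $S$, form $\mathcal H_0\subseteq\mathcal H$ by choosing one function for each vector $(\lfloor\mathbb P(\rho_h>t_k)/\epsilon\rfloor)_{k\le K}$ that occurs. Then $|\mathcal H_0|\le(1+1/\epsilon)^{K+1}$. Every $h$ has a representative $h_0\in\mathcal H_0$ with $r_{h_0}\preceq_\epsilon r_h$.

Apply Lemma A.2 to the events $\{r_g>t_k\}$ for $g\in\mathcal H_0\cup\mathcal C(S)$. The members of $\mathcal C(S)$ are indexed by at most $(m|\Gamma_\gamma|)^\ell$ choices of positions and tags, so the stated sample size suffices.

Given $h$, take its representative $h_0$. By Lemma 3.4 and (2), some $g'\in\mathcal C(S)$ satisfies $r_{g'}\le\lambda r_{h_0}+5\gamma$ on $S$. Choose $g\in\mathcal G$ such that $r_g$ and $r_{g'}$ have the same empirical distribution. Then
$$\begin{aligned}
\mathbb P(r_g>t)&\le\lambda\,\mathbb P_S(\lambda r_{h_0}+5\gamma>t)+\epsilon\\
&\le\lambda^2\,\mathbb P(\lambda r_{h_0}+5\gamma>t)+3\epsilon\\
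&\le\lambda^2\,\mathbb P(\lambda r_h+5\gamma>t)+7\epsilon.
\end{aligned}$$
Finally, $\lambda r_h+5\gamma\le L(\rho_h)$ by (2). ∎

### B.3 Proof of Theorem 3.1

We use two properties of the tests.

**Lemma B.2.**

1. *If $v+v'\ge t$, then $\theta_{t,u}(v)+\theta_{t,u}(v')\ge0$ for every $u$.*
2. *If $\mathbb E\,\theta_{t,u}(V)\ge-\kappa$ for every $u$, then there are $V',V''$, each with the law of $V$, such that $\mathbb P(V'+V''\ge t)\ge1-\kappa$.*

**Proof.** In part 1, at least one of $v>u$ and $v'\ge t-u$ holds. The same is true with $v$ and $v'$ exchanged, and adding gives the claim. For part 2, observe that
$$\mathbb E\,\theta_{t,u}(V)=\mathbb P(V>u)-\mathbb P(t-V>u).$$
The hypothesis says that $t-V\preceq_\kappa V$, and Lemma A.3 applies. ∎

We analyze the algorithm with parameters $\gamma$, $\epsilon$ and $\kappa\le1/10$, and rescale at the end. Condition on a sample $S$ for which the conclusion of Lemma B.1 holds.

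**The votes exist.** Let $P$ be the support of $w$ after step 2(b) in round $k$. If $P$ is empty, any tests will do. Otherwise, no probability vector on $P$ satisfies (3), because a small multiple of it could be added to $q_k$.

By the minimax theorem, there is a distribution on level-$k$ tests with $\mathbb E\,\theta(r_g(e_i))\le-\kappa$ for every $i\in P$. Draw $N$ tests from it. For each $i\in P$, their sum is nonnegative with probability at most $e^{-N\kappa^2/2}\le1/(2m)$. Hence step 2(c) can be carried out.

**Accepted examples have small residuals.** The set $Y_k(z)$ has diameter at most $t_k$. Indeed, suppose $|y-y'|\ge t_k$. Then
$$\langle|g(z)-y|\rangle+\langle|g(z)-y'|\rangle\ge t_k$$
for every $g$. By Lemma B.2(1), the level-$k$ sums for $y$ and $y'$ cannot both be negative.

Let $\mathcal A_k$ be the set of examples $e$ such that $\sum_{(g,\theta)\in\Theta_j}\theta(r_g(e))<0$ for all $j\le k$. Take $(x,y)\in\mathcal A_k$ and $z\in\mathcal U(x)$. Since $|g(z)-y|\le\rho_g(x,y)$ and the tests are nondecreasing, $y\in Y_k(z)$. The sets are nested, so $f(z)$ lies in the closure of $Y_k(z)$. Therefore $\rho_f\le t_k$ on $\mathcal A_k$.

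**Generalization.** Given $S$, the sets $\mathcal A_k$ belong to a fixed family of at most $K(|\mathcal G|(2K+3))^{NK}$ sets. The logarithm of this number is $\tilde O(\kappa^{-4})$. Apply Lemma A.2 on $S'$ to their complements, and to the events $\{r_g>t_k\}$ for $g\in\mathcal G$. The sample size in the theorem suffices.

Let $Q_k$ be the total mass of $q_1+\dots+q_k$. A point of $S'$ outside $\mathcal A_k$ has weight zero after round $k$, so $\mathbb P_{S'}(\mathcal A_k^c)\le Q_k$. It follows that
$$\mathbb P(\rho_f>t_k)\le\lambda Q_k+\epsilon.\tag{6}$$
This also holds for $k=0$, with $Q_0=0$.

**Charging the removed mass.** Fix $h\in\mathcal H$, and take $g$ from (5). The empirical measure on $S'$ is $q_1+\dots+q_K+w$, where $w$ is the final weight vector. For each nonzero $q_j$, condition (3) and Lemma B.2(2) give a coupling of two copies of $r_g$ under the normalized $q_j$. Their sum is at least $t_j$ with probability at least $1-\kappa$. Under $w$, use any coupling.

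Mix these couplings according to their masses. We obtain $V',V''$, each with the empirical law of $r_g$ on $S'$, such that
$$\mathbb P(V'+V''\ge t_k)\ge(1-\kappa)Q_k\qquad\text{for all }k.$$
By (5) and the deviation bound on $S'$,
$$\mathbb P(V'>t)\le\lambda^3\,\mathbb P(L(\rho_h)>t)+15\epsilon,$$
and likewise for $V''$.

Now keep the pair $(V',V'')$ with probability $\lambda^{-3}$, independently of its value, and otherwise replace it by $(0,0)$. Each coordinate of the new pair is $\preceq_{15\epsilon}L(\rho_h)$. Using the coupling of Lemma A.3, draw $A$ conditionally on the first coordinate and $B$ conditionally on the second. Both have the law of $\rho_h$. Outside an event of probability $30\epsilon$, the coordinates are at most $L(A)$ and $L(B)$, respectively. Thus
$$\lambda^{-3}(1-\kappa)Q_k\le\mathbb P\big(L(A)+L(B)\ge t_k\big)+30\epsilon.\tag{7}$$

**Conclusion.** Given $t\ge0$, put $u=\lambda^2t+14\gamma$. If $u\ge1$, then $\mathbb P(\rho_f>\lambda u)=0$. Otherwise, since $u\ge t_K$, there is a scale with $u<t_k\le\lambda u$. The inequality $L(A)+L(B)\ge t_k$ then implies $A+B>t$. In both cases, (6) and (7) give
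$$\mathbb P(\rho_f>\lambda^3t+28\gamma)\le\frac{\lambda^4}{1-\kappa}\big(\mathbb P(A+B>t)+30\epsilon\big)+\epsilon.$$
For $\kappa\le1/10$, both $\lambda^3$ and $\lambda^4/(1-\kappa)$ are at most $1+10\kappa\le2$. The theorem follows by setting $\gamma=\beta/28$ and replacing $(\kappa,\epsilon,\delta)$ by $(\kappa/10,\epsilon/61,\delta/2)$. ∎

### B.4 Proof of Corollary 3.2

Apply Theorem 3.1 with $\beta/2$, $\epsilon/2$ and $\kappa=\min\{\beta,\epsilon\}/2$. Since only $t\le1$ matters, we obtain
$$(\rho_f-\beta)_+\preceq_\epsilon A+B.$$
Part 1 follows because $A+B>\eta+\eta'$ implies $A>\eta$ or $B>\eta'$.

By Lemma A.3, there is a coupling in which $\rho_f\le A+B+\beta+\mathbb I_F$, for an event $F$ of probability at most $\epsilon$. Both $\|\cdot\|_p$ and $\mathrm{CVaR}_\alpha$ are monotone and subadditive on nonnegative random variables, and depend only on the law. This gives parts 2 and 3. ∎

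## C Proof for Section 4: Convex Losses

Run Algorithm 2 with $\gamma=\epsilon$.

**The candidates.** For each $\eta\in\Gamma_\epsilon$, fix $h_\eta\in\mathcal H$ that minimizes $\mathbb E(\rho_h-\eta)_+$ up to $\epsilon$. Apply Hoeffding's inequality to the losses $(\rho_g-\eta)_+$, where $g$ ranges over these functions and over $\mathcal C(S)$. For the latter, condition on the compression points as in Lemma A.2. With the stated sample size, all these empirical means are within $\epsilon$ of their expectations, with probability at least $1-\delta/2$. Lemma 3.4 then gives
$$\mathbb E(\rho_{g_\eta}-\eta)_+\le\inf_{h\in\mathcal H}\mathbb E(\rho_h-\eta)_++5\epsilon.\tag{8}$$

**The weighted gain is nonpositive.** Let $c_z(y)$ be the objective minimized by $f_i(z)$. For an example $(x,y)$ and $z\in\mathcal U(x)$, the triangle inequality and convexity give
$$\begin{aligned}
\sum_\eta\pi_i(\eta)\Big(\frac{|f_i(z)-y|}2-\eta\Big)_+
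&\le\frac{c_z(f_i(z))+c_z(y)}2\\
&\le c_z(y)\le\sum_\eta\pi_i(\eta)\big(\rho_{g_\eta}(x,y)-\eta\big)_+.
\end{aligned}$$
The left side is a continuous nondecreasing function of $|f_i(z)-y|$. Taking the supremum over $z$ shows that $\sum_\eta\pi_i(\eta)\Delta_i(\eta)\le0$.

**Averaging.** For gains in $[-1,1]$, exponential weights with the standard learning rate has regret at most $\sqrt{2m\ln|\Gamma_\epsilon|}$ [13, Theorem 2.2]. This quantity therefore bounds $\sum_i\Delta_i(\eta)$ for every $\eta$.

The function $f_i$ is determined before $e_i$ is drawn. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$,
$$\frac1m\sum_i\mathbb E(\rho_{f_i}/2-\eta)_+\le\mathbb E(\rho_{g_\eta}-\eta)_++\epsilon\qquad\text{for all }\eta\in\Gamma_\epsilon.$$
Since $\rho_f\le\frac1m\sum_i\rho_{f_i}$, convexity and (8) yield
$$\mathbb E(\rho_f/2-\eta)_+\le\mathbb E(\rho_h-\eta)_++6\epsilon$$
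for all $h\in\mathcal H$ and $\eta\in\Gamma_\epsilon$. Both expectations are 1-Lipschitz in $\eta$, so the bound holds for all $\eta\in[0,1]$ with $8\epsilon$ in place of $6\epsilon$.

Every $\phi$ in the theorem has the form $\phi(v)=\phi(0)+\int(v-\eta)_+\,d\mu(\eta)$, for a nonnegative measure $\mu$ on $[0,1]$ of mass at most 1. Integrating and rescaling $\epsilon$ completes the proof. ∎

## D Proofs for Section 5: Optimal Factors

We first verify the estimate on $\varphi_j$. For $j\ge2$ and $b=2-2^{1-j}$, Bernoulli's inequality gives $b^j\ge2^j-j\ge2^{j-1}$. Hence $b^{-j}\le2-b$, and $\sum_{i\le j}b^{-i}=(1-b^{-j})/(b-1)\ge1$. This shows that $b\le\varphi_j$.

### D.1 Proof of Theorem 5.1

**The factor on the residual.** Fix one input $x$, with label 1 with probability $q$ and label 0 otherwise. Let $\mathcal H$ consist of the constants $0$ and $1/2$. Then $\mathrm{OPT}_0\le q$ and $\mathrm{OPT}_{1/2}=0$.

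Choose $q<1/(b+2)$ and $\epsilon<q$. Condition (1) at $\eta=0$ forces $f(x)\le\beta$. At $\eta=1/2$, it forces $1-f(x)\le a/2+\beta$. Letting $\beta\to0$ gives $a\ge2$.

For the same distribution, the optimal $\ell_1$ norm is at most $q$, and the optimal $\ell_p$ norm is at most $1/2$. On the other hand,
$$\|\rho_f\|_1\ge(1-q)f(x),\qquad\|\rho_f\|_p\ge q^{1/p}(1-f(x)).$$
A simultaneous factor $\alpha$, with arbitrarily small additive errors, therefore requires
$$\alpha\ge2q^{1/p}\Big(1-\frac{\alpha q}{1-q}\Big).$$
Letting $p\to\infty$ and then $q\to0$ gives $\alpha\ge2$.

**The factor on the error.** Suppose that $\mathcal U(x_1),\dots,\mathcal U(x_s)$ are pairwise disjoint and all meet $\mathcal U(x_0)$. Put $\varphi=\varphi_{s+1}$ and $W_i=\sum_{j=1}^i\varphi^{-j}$. Then
$$1+W_{i-1}=\varphi W_i,\qquad1+W_s=\varphi.$$
Let $\Lambda=2a+6$, and for $1\le i\le s$ set $y_i=\Lambda^{-i}$ and $\eta_i=\Lambda^{-i-1}$.

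We describe $\mathcal D$ by unnormalized masses, whose total is $\varphi$. The example $(x_i,y_i)$ has mass $\varphi^{-i}$. A further mass 1, the *center*, has input $x_0$ and a label uniform on $[0,\eta_s]$. The class has two members:

- The zero function. Its error mass at cutoff $\eta_i$ is $W_i$.
- The function equal to $y_i$ on each $\mathcal U(x_i)$, $i\ge1$, and to zero elsewhere. Its error mass at cutoff 0 is at most 1.

Take any $f$ and any $\beta\le\eta_s$. Let $v=\sup_{z\in\mathcal U(x_0)}f(z)$. Let $i$ be the first index with $v>y_i/2$, and put $i=s+1$ if there is none. For $j<i$, a point of $\mathcal U(x_j)\cap\mathcal U(x_0)$ shows that $\rho_f(x_j,y_j)\ge y_j/2$.

*Case $i\le s$.* Every center example has residual greater than
$$y_i/2-\eta_i=(a+2)\eta_i>a\eta_i+\beta.$$
So does every $(x_j,y_j)$ with $j<i$. The error mass of $f$ at cutoff $a\eta_i+\beta$ is therefore at least $1+W_{i-1}=\varphi W_i$. The optimal error mass at $\eta_i$ is at most $W_i$.

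*Case $i=s+1$.* Every $(x_j,y_j)$ has residual greater than $\beta$. At most a $2\beta/\eta_s$ fraction of the center has its label within $\beta$ of $f(x_0)$. The error mass at cutoff $\beta$ is therefore at least $\varphi-2\beta/\eta_s$. The optimal error mass at cutoff 0 is at most 1.

If $b<\varphi$, both cases contradict (1) once $\beta$ and $\epsilon$ are small enough, independently of $f$. When $s(\mathcal U)=\infty$, apply this argument to every finite $s$. ∎

### D.2 Proof of Theorem 5.2

Write $\varphi=\varphi_2$. We first solve the problem for a single input.

**Lemma D.1.** *For every finitely supported distribution $\nu$ on $[0,1]$, there is $v\in[0,1]$ such that, for every closed interval $J$ of length $|J|$,*
$$\nu\{y:|y-v|>|J|\}\le\varphi\,(1-\nu(J)).$$

**Proof.** Put $p=\varphi^{-2}=1-\varphi^{-1}$. Let $I\subseteq[0,1]$ be a shortest closed interval of mass at least $p$. Fix a median of $\nu$, and let $v$ be the point of $I$ nearest to it.

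- If $\nu(J)<p$, the right side exceeds $\varphi(1-p)=1$.
- If $p\le\nu(J)\le1-p$, then $|I|\le|J|$, so all of $I$ is within $|J|$ of $v$. The left side is at most $1-p=\varphi p$, which is at most the right side.
- If $\nu(J)>1-p$, then $J$ meets $I$. It also contains the median, since $1-p>1/2$. Hence $v\in J$, and the left side is at most $1-\nu(J)$. ∎

**Reduction to finitely many inputs.** Write $x\sim x'$ if $\mathcal U(x)$ meets $\mathcal U(x')$. Since $s(\mathcal U)=1$, this is an equivalence relation. Every $z\in\mathcal U(x)$ satisfies $z\sim x$. A function $f$ that is constant on equivalence classes therefore has $\rho_f(x,y)=|f(x)-y|$.

Let $\gamma$ be the reciprocal of a large integer, and apply Lemma B.1 with $\kappa=\epsilon=\gamma$. With probability at least $1-\delta/2$, we obtain a list $\mathcal G$ of bounded size such that each $h\in\mathcal H$ has a $g\in\mathcal G$ with
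$$\mathrm{Err}_{\eta+10\gamma}(g)\le\mathrm{Err}_\eta(h)+10\gamma\qquad\text{for all }\eta\ge0.\tag{9}$$

For $g\in\mathcal G$ and $\tau\in\Gamma_\gamma$, consider the set of labels
$$\{y:\rho_g(x',y)\le\tau\text{ for some }x'\sim x\}.$$
It has diameter at most $2\tau$, because any two equivalent inputs share a perturbation. Let $g_\tau(x)$ be the midpoint of its infimum and supremum, rounded down to $\Gamma_\gamma$, or zero if the set is empty. Let $\tilde y$ be $y$ rounded down to $\Gamma_\gamma$. Then
$$\rho_g(x,y)\le\tau\quad\Longrightarrow\quad|g_\tau(x)-\tilde y|\le\tau+\gamma.\tag{10}$$
The values $(g_\tau(x))_{g,\tau}$ partition $\mathcal X$ into a bounded number of cells, each a union of equivalence classes.

**The predictor.** With a second sample, estimate the joint law of the cell and $\tilde y$ to within $\gamma$ in total variation, with probability at least $1-\delta/2$. On each cell, let $f$ be the value given by Lemma D.1 for the empirical conditional law of $\tilde y$. On unobserved cells, set $f=0$.

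Fix $h$ and $\eta$, and take $g$ from (9). Let $\tau$ be the smallest element of $\Gamma_\gamma$ that is at least $\min\{1,\eta+10\gamma\}$. Then $\tau\le\eta+11\gamma$. By (9) and (10), the event $|g_\tau(x)-\tilde y|>\tau+\gamma$ has empirical frequency at most $\mathrm{Err}_\eta(h)+11\gamma$.

Apply Lemma D.1 in every cell, to the interval of radius $\tau+\gamma$ about the value of $g_\tau$. Summing over cells and returning to $\mathcal D$ gives
$$\mathrm{Err}_{2\eta+25\gamma}(f)\le\varphi\big(\mathrm{Err}_\eta(h)+11\gamma\big)+\gamma\le\varphi\,\mathrm{Err}_\eta(h)+19\gamma.$$
Taking $\gamma$ small proves the theorem. ∎

### D.3 Proof of Proposition 5.3

Put $\eta=1/(4a)$ and $q=1/(4b)$. Let $\mathcal H=\{h_u:u\in[0,1]\}$, where $h_u(x_1)=u\eta$ and $h_u(x_2)=1-u$. All labels are zero, and $x_2$ has probability $q$. The functions $h_1$ and $h_0$ show that $\mathrm{OPT}_\eta=0$ and $\mathrm{OPT}_0\le q$.

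Take $\beta=\eta/2$ and $\epsilon<q$. If $h_u$ satisfies (1) at $\eta$, then $1-u\le a\eta+\beta<1/2$. It follows that $h_u(x_1)>\beta$, and so
$$\mathrm{Err}_\beta(h_u)\ge1-q\ge3/4>bq+\epsilon.$$
Thus (1) fails at cutoff 0. ∎
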